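# Optimal Implicit Online Learning with Kernels for Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which relative loss bounds an efficient online learner can guarantee, at or near the statistical rate, against the ball of radius $U$ in a reproducing kernel Hilbert space (RKHS). The loss need not be convex; we ask only that its square root be Lipschitz. The answer is the value $V$ of a one-round game in which two moments of the comparator's output are known. An implicit update with a matrix logarithm link, which we call MILK, has regret $VT+\tilde O(U\sqrt T+U^2)$ on every sequence. Under a standard hypothesis on planted constraint satisfaction, no polynomial time learner improves on $V$ at any horizon $T=U^a$ with $a<4$. The optimum can be strictly better than what convex surrogates give. For example, phase retrieval admits vanishing average regret with no distributional assumption, and the optimal approximation factor for a leaky ReLU of slope $\lambda$ is exactly $(1+3\lambda)^2/(8\lambda(1+\lambda))$.

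**Keywords:** Online Learning, Implicit Updates, Link Functions, Reproducing Kernel Hilbert Spaces, Non-Convex Losses, Semidefinite Relaxations, Computational Lower Bounds.

## 1. Introduction

In each of $T$ rounds an online learner sees an instance $x_t$, announces a decision $\gamma_t\in\Gamma$, is told a label $y_t\in\mathcal Y$, and pays $\ell(\gamma_t,y_t)$. It competes with functions $f=(f_1,\dots,f_m)$ whose components lie in the RKHS of a kernel with $k(x,x)\le1$. Such a function pays $L(f(x_t),y_t)$. With $\|f\|^2:=\sum_j\|f_j\|^2$, the regret is

$$R_T:=\sum_{t=1}^T\ell(\gamma_t,y_t)-\inf_{\|f\|\le U}\sum_{t=1}^TL(f(x_t),y_t).\tag{1}$$

Since $\ell$ and $L$ may differ, (1) covers mistake bounds and approximation factors as well as ordinary regret.

Kivinen and Warmuth (1997) obtain online algorithms by minimizing the current loss plus a Bregman divergence to the current parameter. The update is called implicit when this minimization is exact. Vishwanathan and Cheng (manuscript; see also Cheng et al., 2006) carry it out in an RKHS, with the square norm and a range of convex losses, and call the result ILK. They close by contrasting kernels with non-linear link functions, and regard the first as largely excluding the second.

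Two questions remain. What is the best guarantee that any efficient kernel learner can offer, whether or not the loss is convex? Can an implicit update attain it? We answer both, using an update that combines a kernel with a link function. Throughout we make two assumptions.

- **(A1)** $\Gamma$ is a compact convex subset of a Euclidean space. The loss $\ell$ is bounded, non-negative, and continuous and convex in $\gamma$.
- **(A2)** $L\ge0$, the map $s\mapsto\sqrt{L(s,y)}$ is $G$-Lipschitz for every $y$, and $L_0:=\sup_yL(0,y)<\infty$.

Assumption (A1) holds for regression with bounded labels and for randomized classification. Assumption (A2) holds for $(\sigma(s)-y)^2$ with bounded labels and any Lipschitz $\sigma:\mathbb R^m\to\mathbb R$, for instance a neural network. Its Lipschitz condition also holds for all non-negative losses with Lipschitz gradient and, after adding 1, for all non-negative Lipschitz losses.

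For $\mu\in\mathbb R^m$ and $S\succeq\mu\mu^\top$ define the *two-moment envelope*

$$\check L(\mu,S,y):=\inf\{\mathbb E\,L(z,y):\ \mathbb E z=\mu,\ \mathbb E zz^\top=S\},\tag{2}$$

where $z$ ranges over random vectors in $\mathbb R^m$. The quantity that governs the problem is

$$V:=\sup_{\mu,S}\ \min_{\gamma\in\Gamma}\ \sup_{y\in\mathcal Y}\ \big[\ell(\gamma,y)-\check L(\mu,S,y)\big].\tag{3}$$

It depends only on the two losses, and not on $k$, $U$ or $T$.

### 1.1 Paper Contributions

We introduce MILK (moment-based ILK) and prove in Theorem 6 that, for every kernel and every sequence,

$$R_T\le VT+O\big(U\sqrt{T\log T}+U^2\log T\big).$$

Theorem 8 is a converse, conditional on the hardness of planted constraint satisfaction. For $v<V$ and $a<4$, no polynomial time learner of any kind has regret $vT$ at horizon $T=U^a$, even on i.i.d. data. Hence, when (2) and the minimizer in (3) are efficiently computable,

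> *for every $2<a<4$, the best average regret attainable in polynomial time at horizon $T=U^a$ tends to exactly $V$.*

In particular, a bound $vT+O(U^b\sqrt T)$ with $b<2$ cannot be attained efficiently unless $v\ge V$.

For the square loss this yields a formula for the optimal approximation factor of every Lipschitz model (Proposition 1). We evaluate it for the leaky ReLU, improving the known factor $1/\lambda$. We also obtain vanishing average regret for adversarial phase retrieval, and classify the piecewise linear activations that admit a finite factor.

## 2. Implicit Updates on Moments in an RKHS

Run the Gram–Schmidt process on $k(x_1,\cdot),k(x_2,\cdot),\dots$ as they arrive. This uses only kernel evaluations and produces vectors $\phi_t\in\mathbb R^T$ with $\langle\phi_i,\phi_j\rangle=k(x_i,x_j)$.

Put $n:=mT+1$. Split $\mathbb R^{n+1}$ into a coordinate $0$, then $m$ blocks of length $T$, and one spare coordinate. Let $\Phi_t$ be the $m\times(n+1)$ matrix whose $j$-th row is $\phi_t$ on block $j$ and zero elsewhere. Every $f$ with $\|f\|\le U$ has a representative $w\in\mathbb R^{n+1}$ with

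$$w_0=1,\qquad\|w\|^2=2,\qquad U\Phi_tw=f(x_t)\ \text{ for all }t.\tag{4}$$

Indeed, fill block $j$ with the Gram–Schmidt coordinates of $f_j/U$ and use the spare coordinate to adjust the norm.

We relax $ww^\top$ to a matrix in

$$\mathcal W:=\{W\succeq0:\ W_{00}=1,\ \operatorname{tr}W=2\}.$$

Each such matrix assigns two moments and a loss to round $t$:

$$\mu_t(W):=U\Phi_tWe_0,\qquad S_t(W):=U^2\Phi_tW\Phi_t^\top,\qquad\check L_t(W):=\check L(\mu_t(W),S_t(W),y_t).$$

Taking a Schur complement shows that $S_t\succeq\mu_t\mu_t^\top$. Mixing distributions in (2) shows that $\check L_t$ is convex. A random vector with zero covariance is constant, so $\check L_t(ww^\top)=L(f(x_t),y_t)$.

Let $\Delta(W,W'):=\operatorname{tr}W(\log W-\log W')$ be the von Neumann divergence. MILK starts from $W_1:=\operatorname{diag}(1,\frac1n,\dots,\frac1n)$. In round $t$ it plays

$$\gamma_t\in\arg\min_{\gamma\in\Gamma}\sup_y\big[\ell(\gamma,y)-\check L(\mu_t(W_t),S_t(W_t),y)\big].\tag{5}$$

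The minimum exists by lower semicontinuity. On seeing $y_t$, MILK performs the implicit update with learning rate $\eta>0$:

$$W_{t+1}:=\arg\min_{W\in\mathcal W}J_t(W),\qquad J_t(W):=U^2\Delta(W,W_t)+\eta\check L_t(W).\tag{6}$$

This is a convex program of size polynomial in $T$, while (2) and (5) are problems in fixed dimension. We next work out $V$ for some specific losses. Further ones appear in Appendix A.

### 2.1 Square Loss

Let $\mathcal Y=\Gamma=[-B,B]$, $\ell(\gamma,y)=(\gamma-y)^2$ and $L(s,y)=C(\sigma(s)-y)^2$, with $\sigma$ Lipschitz and $C\ge1$. By Theorems 6 and 8, the sign of $V$ decides whether the approximation factor $C$ is attainable.

Write $\operatorname{sd}$ for standard deviation. Let $\kappa=\kappa(\sigma)$ be the least non-negative number such that

$$|\mathbb E\sigma(z)-\mathbb E\sigma(z')|\le\kappa\,\big(\operatorname{sd}\sigma(z)+\operatorname{sd}\sigma(z')\big)\tag{7}$$

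whenever $z$ and $z'$ share their first two moments. Set $\kappa=\infty$ if there is no such number.

**Proposition 1** *If $C\ge1+\kappa^2$, then $V\le0$ for every $B$. If $C<1+\kappa^2$, then $V>0$ for all sufficiently large $B$.*

**Proof** Let $\kappa<\infty$ and fix $(\mu,S)$. As $z$ ranges over vectors with these moments, the compact intervals with center $\mathbb E\sigma(z)$ and radius $\kappa\operatorname{sd}\sigma(z)$ intersect pairwise. They therefore have a common point $\gamma$. By Cauchy–Schwarz,

$$(\gamma-y)^2\le\big(|\mathbb E\sigma(z)-y|+\kappa\operatorname{sd}\sigma(z)\big)^2\le(1+\kappa^2)\,\mathbb E(\sigma(z)-y)^2.$$

Clipping $\gamma$ to $[-B,B]$ proves the first claim.

For the second, choose $h>0$ with $C\le1+h^2<1+\kappa^2$. There are $z,z'$ with the same two moments for which the means $g,g'$ and standard deviations $\tau,\tau'$ of $\sigma(z),\sigma(z')$ satisfy $g-g'>h(\tau+\tau')$. Take the labels $y=g+\tau/h$ and $y'=g'-\tau'/h$. Then

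$$\sqrt{\mathbb EL(z,y)}+\sqrt{\mathbb EL(z',y')}\le(h+1/h)(\tau+\tau')<y-y'.$$

So no $\gamma$ has $\ell\le\check L$ for both labels, and $V>0$. ∎

### 2.2 Leaky ReLU

Let $m=1$ and $\sigma(s)=\max(s,\lambda s)$ with $0<\lambda<1$.

**Proposition 2** *For the leaky ReLU,*

$$\kappa=\frac{1-\lambda}{\sqrt{8\lambda(1+\lambda)}},\qquad\text{so that}\qquad1+\kappa^2=\frac{(1+3\lambda)^2}{8\lambda(1+\lambda)}.$$

**Proof** Write $\kappa_0$ for the claimed value. Let $z$ have mean $\mu$, and let $a_+$ and $a_-$ be the expectations of its positive and negative parts. Then

$$\mathbb E\sigma(z)-\sigma(\mu)=(1-\lambda)\min(a_+,a_-)\ge0.$$

Suppose the minimum is positive. Put $p=\Pr(z>0)$ and $\rho=\sqrt{(1-p)/p}$. Let $\chi$ equal $\rho$ when $z>0$ and $-1/\rho$ otherwise. It has mean 0 and variance 1, so

$$\operatorname{sd}\sigma(z)+\lambda\operatorname{sd}z\ge\mathbb E[\chi(\sigma(z)+\lambda z)]=(1+\lambda)a_+\rho+\frac{2\lambda a_-}{\rho}\ge\sqrt{8\lambda(1+\lambda)a_+a_-}.$$

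In all cases, therefore,

$$\mathbb E\sigma(z)-\sigma(\mu)\le\kappa_0\big(\operatorname{sd}\sigma(z)+\lambda\operatorname{sd}z\big).\tag{8}$$

Any $z'$ with the same two moments has $\mathbb E\sigma(z')\ge\sigma(\mu)$. It also has $\operatorname{sd}\sigma(z')\ge\lambda\operatorname{sd}z$, because both slopes of $\sigma$ are at least $\lambda$. Hence $\kappa\le\kappa_0$.

For the reverse inequality, let $\chi_\rho$ be the mean zero variable with values $\rho$ and $-1/\rho$. Equality holds in (8) for $z=\chi_\rho$ with $\rho^2=2\lambda/(1+\lambda)$. For $z'=\chi_{\rho'}$ with $\rho'\to0$, we have $\mathbb E\sigma(z')\to0$ and $\operatorname{sd}\sigma(z')\to\lambda$. ∎

By homogeneity, the threshold in Proposition 1 holds here for every $B>0$. The proof also gives a decision rule attaining it,

$$\gamma=\sigma(\mu)+\kappa\lambda\sqrt{S-\mu^2},$$

followed by clipping. The envelope (2) is a convex program in the mass and two moments of $z$ on each half-line.

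No convex surrogate on the score does as well. Suppose $L'(\cdot,y)$ is convex and $(\gamma(s)-y)^2\le L'(s,y)\le L(s,y)$, with $B\ge1$. The label $0$ forces $\gamma(0)=0$. Let $z$ have mean zero and values $c$ and $-c/\lambda$, where $c=(1-\lambda)/(1+\lambda)$. Then

$$1\le L'(0,1)\le\mathbb EL(z,1)=C(1-c^2),$$

so $C\ge(1+\lambda)^2/(4\lambda)$. At $\lambda=0.01$ the matching loss guarantee of Gollakota et al. (2023) is $100$, convex surrogates cannot go below $25.5$, and MILK attains about $13.13$.

### 2.3 Amplitude Loss

In phase retrieval only magnitudes are observed. Take $\mathcal Y=\Gamma=[0,B]$, $\ell(\gamma,y)=(\gamma-y)^2$ and $L(s,y)=(\|s\|-y)^2$. Every convex minorant of $L(\cdot,y)$ is at most zero at $s=0$, so convex surrogates give no finite factor.

Since $y\ge0$, however, the triangle inequality in $L^2$ gives

$$\check L(\mu,S,y)\ge\big(\sqrt{\operatorname{tr}S}-y\big)^2.\tag{9}$$

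Predicting $\min(B,\sqrt{\operatorname{tr}S})$ shows that $V\le0$ with factor one. The right side of (9) may replace $\check L$ in (6): it is convex, agrees with $L$ on point masses, and satisfies Lemma 4 below.

## 3. Motivating the Update from the Dual

This section compares MILK with ILK and is not used in the proofs. Assume $k(x_t,x_t)>0$. By Lemma 5 below, $W_{t+1}$ is positive definite, so its moments are interior to the domain of $\check L(\cdot,\cdot,y_t)$. Take the supporting affine function that appears in the optimality condition for (6). On point masses it becomes a quadratic minorant of the loss:

$$q_t(s)=(1,s^\top)\,Q_t\,(1,s^\top)^\top\le L(s,y_t)\quad\text{for all }s.$$

Let $A_t$ be the matrix obtained by stacking $e_0^\top$ on top of $U\Phi_t$. Summing the optimality conditions gives, for scalars $a_t$ and $b_t$,

$$\log W_{t+1}=a_te_0e_0^\top+b_tI-\frac{\eta}{U^2}\sum_{i\le t}A_i^\top Q_iA_i.$$

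Thus each example receives one block of coefficients, which is never revised. Among all quadratic minorants, $Q_t$ maximizes the one-step dual objective

$$\min_{W\in\mathcal W}\big\{U^2\Delta(W,W_t)+\eta\operatorname{tr}(Q_tA_tWA_t^\top)\big\}.$$

ILK makes the same greedy choice among affine minorants, with the identity as its link.

The link affects the rate. With the square norm on quadratic features, the comparator $ff^\top$ has squared norm up to $U^4$, and the usual guarantee is vacuous until $T$ exceeds $U^4$. The logarithmic link reduces this threshold to about $U^2$.

## 4. Regret Bounds

### 4.1 Upper Bound

We need three lemmas. The first and third are standard.

**Lemma 3** *For $W,W'\in\mathcal W$ with $W'\succ0$, we have $\Delta(W,W')\ge\|\sqrt W-\sqrt{W'}\|_F^2$.*

**Proof** Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenpairs of $W$ and $W'$. Since the traces agree, the two sides equal

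$$\sum_{i,j}\langle u_i,v_j\rangle^2\Big(a_i\ln\frac{a_i}{b_j}-a_i+b_j\Big)\qquad\text{and}\qquad\sum_{i,j}\langle u_i,v_j\rangle^2\big(\sqrt{a_i}-\sqrt{b_j}\big)^2.$$

Compare them termwise using $a\ln(a/b)\ge2a-2\sqrt{ab}$. ∎

The envelope need not be Lipschitz in $W$. The next lemma shows that its square root is Lipschitz in $\sqrt W$, with a constant linear in $U$.

**Lemma 4** *For $W,W'\in\mathcal W$,*

$$\Big|\sqrt{\check L_t(W)}-\sqrt{\check L_t(W')}\Big|\le\sqrt2\,GU\,\|\sqrt W-\sqrt{W'}\|_F.$$

**Proof** Put $\delta=\|\sqrt W-\sqrt{W'}\|_F$, $u=\sqrt We_0$ and $Z=\Phi_t\sqrt W$. Define $u'$ and $Z'$ likewise from $W'$. Then $u$ is a unit vector, $\mu_t(W)=UZu$ and $S_t(W)=U^2ZZ^\top$. The vector $e_0$ and the rows of $\Phi_t$ are orthogonal and have norm at most one. Hence

$$\|u-u'\|^2+\|Z-Z'\|_F^2\le\delta^2,\qquad\|Z'\|_F^2\le\operatorname{tr}W'-W'_{00}=1.$$

Let $O$ rotate $u$ to $u'$ within a plane containing both, and fix the orthogonal complement of that plane. The operator norm of $O-I$ is $\|u-u'\|$. The matrix $Z''=Z'O$ satisfies $Z''u=Z'u'$ and $Z''Z''^\top=Z'Z'^\top$, and

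$$\|Z-Z''\|_F\le\|Z-Z'\|_F+\|u-u'\|\le\sqrt2\,\delta.$$

Let $z'$ be any random vector with the moments assigned by $W'$. The vector $u$ and the rows of $UZ''$ have the same Gram matrix as the random variables $1,z'_1,\dots,z'_m$. After enlarging the probability space, this correspondence extends to a linear isometry from $\mathbb R^{n+1}$ into $L^2$.

Let $z_1,\dots,z_m$ be the images of the rows of $UZ$. Then $z$ has the moments assigned by $W$, and

$$\mathbb E\|z-z'\|^2=U^2\|Z-Z''\|_F^2\le2U^2\delta^2.$$

By (A2) and Minkowski's inequality,

$$\sqrt{\check L_t(W)}\le\sqrt{\mathbb EL(z,y_t)}\le\sqrt{\mathbb EL(z',y_t)}+\sqrt2\,GU\delta.$$

Take the infimum over $z'$, and then exchange the roles of $W$ and $W'$. ∎

**Lemma 5** *If $W_t\succ0$, then the minimizer $W_{t+1}$ exists and is positive definite. For all $W\in\mathcal W$,*

$$J_t(W)\ge J_t(W_{t+1})+U^2\Delta(W,W_{t+1}).$$

**Proof** By Lemma 4, $J_t$ is continuous on the compact set $\mathcal W$, so it has a minimizer $X$. For $0<\theta<1$ put $X_\theta=(1-\theta)X+\theta W$. Whenever $X_\theta\succ0$, the definition of $\Delta$ gives

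$$(1-\theta)\Delta(X,W_t)+\theta\Delta(W,W_t)=\Delta(X_\theta,W_t)+(1-\theta)\Delta(X,X_\theta)+\theta\Delta(W,X_\theta).$$

Using convexity of $\check L_t$, non-negativity of $\Delta$ and $J_t(X_\theta)\ge J_t(X)$, we obtain

$$J_t(W)-J_t(X)\ge U^2\Delta(W,X_\theta).$$

For $W=W_t$, the right side stays bounded as $\theta\to0$ only if $X\succ0$. Letting $\theta\to0$ for general $W$ completes the proof. ∎

**Theorem 6** *For every sequence of examples and every $f$ with $\|f\|\le U$, MILK satisfies*

$$\sum_{t=1}^T\ell(\gamma_t,y_t)\le VT+(1+2\eta G^2)\Big(\sum_{t=1}^TL(f(x_t),y_t)+\frac{U^2\ln4n}{\eta}\Big),\tag{10}$$

*where $n=mT+1$. With $\eta=U\sqrt{(\ln4n)/T}$,*

$$R_T\le VT+(1+2G^2L_0)\,U\sqrt{T\ln4n}+2G^2U^2\ln4n.$$

**Proof** By (3) and (5), $\ell(\gamma_t,y_t)\le V+\check L_t(W_t)$. Lemmas 3 and 4, followed by Cauchy–Schwarz, give

$$\check L_t(W_t)\le\Big(\sqrt{\check L_t(W_{t+1})}+\sqrt2\,GU\sqrt{\Delta(W_{t+1},W_t)}\Big)^2\le\Big(\frac1\eta+2G^2\Big)J_t(W_{t+1}).$$

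Let $W^*=ww^\top$, with $w$ as in (4). Lemma 5 gives

$$J_t(W_{t+1})\le\eta L(f(x_t),y_t)+U^2\big(\Delta(W^*,W_t)-\Delta(W^*,W_{t+1})\big).$$

Sum over $t$ and use $\Delta(W^*,W_1)=2\ln2+\ln n$ to obtain (10). The second bound follows because the infimum in (1) is at most $L_0T$. ∎

**Remark (precision).** It suffices to solve (6) to inverse polynomial accuracy. Let $X$ be the exact minimizer, $\tilde X\in\mathcal W$ an approximate one, and $\theta=1/(2T)$. By Lemmas 3 and 5, such accuracy ensures $\|\tilde X-X\|_F\le\theta/n$. Set

$$W_{t+1}=(1-\theta)\tilde X+\theta W_1\succeq(1-\theta)X.$$

Operator monotonicity of the logarithm gives $\Delta(W^*,W_{t+1})\le\Delta(W^*,X)-2\ln(1-\theta)$. Applying the proof above to $X$ then yields (10) with $\ln4n+2$ in place of $\ln4n$.

### 4.2 Lower Bound

A computational assumption is unavoidable here. With unlimited time, the factor one is attainable for Lipschitz activations with regret $\tilde O(U\sqrt T)$ (Rakhlin et al., 2015).

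Let $Q$ be a distribution on $\{\pm1\}^K$ and let $\zeta\in\{\pm1\}^N$. A *planted sample* consists of a uniformly random tuple of distinct indices $i_1,\dots,i_K\in[N]$ and the signs $b_j=\omega_j\zeta_{i_j}$, where $\omega\sim Q$ is drawn afresh. A *null sample* has independent uniform signs instead. We call $Q$ *3-wise uniform* if any three of its coordinates are independent and unbiased.

**Hypothesis H** *Fix a 3-wise uniform $Q$ with full support, and fix $c<2$. No randomized polynomial time algorithm can distinguish $O(N^c)$ null samples from as many planted samples with a common uniformly random $\zeta$, with success probability at least $2/3$ in each case for all large $N$.*

This is the conjectured threshold for noisy planted constraint satisfaction. Feldman et al. (2018) prove the corresponding lower bound for statistical algorithms. Kothari et al. (2017) prove its refutation analogue for the sum-of-squares hierarchy.

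The reduction rests on the fact that sums of 3-wise uniform signs can imitate any standardized distribution.

**Lemma 7** *Let $\xi\in\mathbb R^m$ have mean $0$ and covariance $I$, and let $\delta>0$. For all large $r$ there is a 3-wise uniform random matrix $\omega\in\{\pm1\}^{m\times r}$ with full support, coupled with $\xi$, such that*

$$\mathbb E\,\|\xi-r^{-1/2}\omega\mathbf 1\|^2\le\delta^2.$$

**Proof** By discretizing and restandardizing, we may assume that $\xi$ has finite support. Let $M(z)$ list the monomials of degrees 1, 2 and 3 in $z$. Let $g$ be its expectation under the standard Gaussian. Fix a small $\theta>0$ and put

$$h:=\theta^{-1}\big(g-(1-\theta)\,\mathbb EM(\xi)\big).$$

The vectors $h$ and $g$ agree in degrees 1 and 2.

We claim that $h$ is interior to the convex hull of $M(\mathbb R^m)$. Otherwise some $c\ne0$ makes $p(z)=\langle c,M(z)-h\rangle$ non-negative everywhere. A non-negative polynomial of degree at most three has no cubic terms. Its Gaussian expectation is then $\langle c,g-h\rangle=0$, which is impossible because $p$ is not identically zero.

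It follows that $h$ is interior to the convex hull of finitely many points $M(z_i)$. Round the $z_i$ and the values of $\xi$ to the grid $r^{-1/2}\{-r,-r+2,\dots,r\}^m$, and call the rounded vector $\xi_r$. The rounding errors vanish as $r\to\infty$. So for large $r$ there is a random vector $\xi'$ on the rounded $z_i$, independent of $\xi$, with

$$(1-\theta)\,\mathbb EM(\xi_r)+\theta\,\mathbb EM(\xi')=g.$$

Let $\hat\xi$ be $\xi_r$ with probability $1-\theta$ and $\xi'$ otherwise. Since $\mathbb E\|\xi'\|^2\to m$, we have $\mathbb E\|\xi-\hat\xi\|^2\le2m\theta+o(1)$.

Draw $\omega$ uniformly among the sign matrices with $r^{-1/2}\omega\mathbf 1=\hat\xi$. Given the row sums, the conditional expectation of a product of at most three distinct entries is a polynomial of degree at most three in those sums. The normalized row sums of a uniform matrix also have moment vector $g$. Each such product therefore has the same expectation as under the uniform distribution, and $\omega$ is 3-wise uniform.

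Finally, with probability $\theta$ replace $\omega$ by an independent uniform matrix. This gives full support and adds at most $2m\theta$ to the error. Take $\theta$ small enough. ∎

**Theorem 8** *Assume Hypothesis H, and let $v<V$ and $0<a<4$. Consider the linear kernel on the unit ball of $\mathbb R^d$ and the horizon $T=\lceil U^a\rceil$. No randomized learner running in time polynomial in $U$ has $\mathbb ER_T\le vT$ for all large integers $U$, all $d\le U^2$ and all sequences.*

*Likewise, no such algorithm, given $T$ i.i.d. examples from an arbitrary distribution, outputs a polynomial time predictor with expected loss at most $\inf_{\|f\|\le U}\mathbb EL(f(x),y)+v$.*

**Proof** *Choosing the labels.* There are moments $(\mu,S)$ and $\varepsilon>0$ such that

$$\sup_y[\ell(\gamma,y)-\check L(\mu,S,y)]>v+5\varepsilon\quad\text{for every }\gamma.$$

By compactness of $\Gamma$, a finite set $\mathcal Y_0$ of labels suffices for this inequality. By (A1) and the minimax theorem, there is a distribution $\pi$ on $\mathcal Y_0$ with

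$$\ell^*:=\min_\gamma\mathbb E_\pi\ell(\gamma,y)>\mathbb E_\pi\check L(\mu,S,y)+v+5\varepsilon.\tag{11}$$

The inequality is strict, so we may take $\pi$ to have dyadic probabilities.

*Choosing the constraints.* Put $\Sigma=S-\mu\mu^\top$. For each $y\in\mathcal Y_0$ choose $z_y$ attaining (2) to within $\varepsilon$. Write $z_y=\mu+\Sigma^{1/2}\xi_y$, where $\xi_y$ has mean $0$ and covariance $I$. If $\Sigma$ is singular, fill its null space with independent signs.

Apply Lemma 7 to each $\xi_y$, with a small $\delta$ and a common $r$. By (A2) and Minkowski's inequality, the resulting distributions $Q_y$ satisfy

$$\mathbb E_{\omega\sim Q_y}L\big(\mu+r^{-1/2}\Sigma^{1/2}\omega\mathbf 1,\,y\big)\le\check L(\mu,S,y)+2\varepsilon.\tag{12}$$

The product $Q=\bigotimes_{y\in\mathcal Y_0}Q_y$ is 3-wise uniform, has full support, and does not depend on $N$.

*Producing examples.* Given one sample, draw $y\sim\pi$ independently. Keep only the indices $i_{jl}$ and signs $b_{jl}$ of the block belonging to $y$, where $j\in[m]$ and $l\in[r]$. Put $D=mr+1$ and $d=1+mrN$. With $e_0$ and $e_{j,l,i}$ denoting the standard basis of $\mathbb R^d$, set

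$$x:=\frac1D\Big(e_0+\sum_{j,l}b_{jl}\,e_{j,l,i_{jl}}\Big).$$

Then $\|x\|\le1$.

For null samples, $y$ is independent of $x$ and of all earlier examples. Every learner then has expected average loss at least $\ell^*$.

For planted samples, let $c_j$ be the $j$-th column of $\Sigma^{1/2}$ and define a linear comparator by

$$f(e_0):=D\mu,\qquad f(e_{j,l,i}):=Dr^{-1/2}\zeta_i\,c_j.$$

Given $y$, we have $f(x)=\mu+r^{-1/2}\Sigma^{1/2}\omega\mathbf 1$ with $\omega\sim Q_y$. Moreover $\|f\|^2=D^2(\|\mu\|^2+N\operatorname{tr}\Sigma)$. Choose an integer $U=\Theta(\sqrt N)$ with $U\ge\|f\|$ and $U^2\ge d$. By (11) and (12), a learner with $\mathbb ER_T\le vT$ has expected average loss below $\ell^*-3\varepsilon$, for every $\zeta$.

*The test.* Run the learner a constant number of times on fresh samples and estimate its average loss. A finite table suffices to evaluate $\ell$ on $\Gamma\times\mathcal Y_0$ to within $\varepsilon/2$. Since $\ell$ is bounded, Hoeffding's inequality shows that a fixed threshold separates the two cases with probability at least $2/3$. The test takes polynomial time and $O(N^{a/2})$ samples, contradicting Hypothesis H.

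The examples are i.i.d. given $\zeta$. For a batch algorithm, use the same test with the loss of its predictor on one fresh example. ∎

## 5. Related Work

Updates based on the von Neumann divergence are due to Tsuda et al. (2005). Kuzmin and Warmuth (2007) and Warmuth et al. (2014) showed that they can be kernelized. Lifting a vector to its outer product underlies PhaseLift (Candès et al., 2013) and the subspace learner of Warmuth (2007). Hazan et al. (2012) and Christiano (2014) use semidefinite relaxations for online matrix and local prediction. These works treat particular problems that become convex after lifting. Our additions are the use of (2) for an arbitrary loss, the stability estimate of Lemma 4, and the matching lower bound.

Problem (2) is a classical moment problem (Bertsimas and Popescu, 2005). The coupling in Lemma 4 follows the idea behind the Wasserstein formula of Gelbrich (1990). The ratio in (7) has the same form as the objective of the minimax probability machine (Lanckriet et al., 2002).

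The model for our pair of theorems is the result of Raghavendra (2008) that, under the unique games conjecture, one semidefinite program is optimal for all constraint satisfaction problems. Barak et al. (2013) proposed an average-case counterpart, in which pairwise independence is the source of hardness. Encoding random constraints as sparse examples, in order to trade samples against time, is due to Daniely et al. (2013). For Gaussian inputs and a fixed single-index model, Damian et al. (2024) show that the first label-dependent moment governs efficient learning. We work with arbitrary sequences and identify the optimal loss.

Ben-David et al. (2012) prove that the hinge loss is optimal among convex surrogates, up to a factor of two. Daniely (2016) and Diakonikolas et al. (2022) exclude every constant factor for halfspaces and ReLUs, respectively. Their hardness holds for all polynomial sample sizes and is stronger than ours in that respect, but it concerns specific losses. On the positive side, Gollakota et al. (2023) use the matching loss of Helmbold et al. (1999) to obtain the factor $1/\lambda$ for increasing activations with slopes in $[\lambda,1]$.

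## 6. Outlook and Discussion

Under Hypothesis H, a single implicit update attains the best efficiently achievable average regret for all losses satisfying (A1) and (A2), throughout the range $T=U^a$, $2<a<4$. Whether a proposed bound is attainable there becomes a question about one example and two moments. For margin losses the first moment already suffices (Appendix A.2). For the leaky ReLU and the amplitude loss the second moment gives a strict gain, and the link function makes that gain available at the statistical rate, up to a logarithm.

The results have limits. The lower bound is conditional and says nothing once $T$ reaches $U^4$. We do not know whether a larger polynomial horizon permits a better factor for the leaky ReLU. MILK also solves a matrix problem in every round, so it is considerably more expensive than ILK.

## References

B. Barak, G. Kindler, and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *ITCS*, 2013.

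S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: A convex optimization approach. *SIAM J. Optimization*, 2005.

E. Candès, T. Strohmer, and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.*, 2013.

L. Cheng, S. V. N. Vishwanathan, D. Schuurmans, S. Wang, and T. Caelli. Implicit online learning with kernels. *NIPS*, 2006.

P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.

A. Damian, L. Pillaud-Vivien, J. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

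I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. *AISTATS*, 2022.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Computing*, 2018.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachrichten*, 1990.

A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

D. Helmbold, J. Kivinen, and M. Warmuth. Relative loss bounds for single neurons. *IEEE Trans. Neural Networks*, 1999.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

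P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

D. Kuzmin and M. Warmuth. Online kernel PCA with entropic matrix updates. *ICML*, 2007.

G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. Jordan. A robust minimax approach to classification. *JMLR*, 2002.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

S. V. N. Vishwanathan and L. Cheng. Implicit online learning with kernels. Manuscript.

M. Warmuth. Winnowing subspaces. *ICML*, 2007.

M. Warmuth, W. Kotłowski, and S. Zhou. Kernelization of matrix updates, when and how? *Theoretical Computer Science*, 2014.

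## Appendix A. The Value for Other Loss Functions

### A.1 Piecewise Linear Activations

**Proposition 9** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous, non-constant and piecewise linear with finitely many pieces. Then $\kappa(\sigma)<\infty$ if and only if $\sigma$ has no flat piece and changes direction at most once.*

**Proof** *A flat piece.* After an affine change of variable and a shift, $\sigma=0$ on $[-1,0]$ and $\sigma(s)=cs$ just to the right of $0$, with $c\ne0$. For small $p>0$, let $z$ take the values $0$ and $-1$, and let $z'$ take the values $p$ and $-(1+p)/2$, both with mean $-p$. Both have variance $p(1-p)$. Now $\sigma(z)=0$, whereas $\sigma(z')=cp$ except with probability $q=4p/(1+3p)$, when it is $0$. Thus $\kappa\ge\sqrt{(1-q)/q}$, which is unbounded as $p\to0$.

*Two changes of direction and no flat piece.* Here $\sigma$ is unbounded and has both a strict local maximum and a strict local minimum. If it is unbounded above, values slightly below the local maximum have at least three preimages. The other case is symmetric.

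Choose such a value $y$ that is not the image of a breakpoint, with preimages $s_1,s_2,s_3$. The points $(s_i,s_i^2)$ form a non-degenerate triangle. Its centroid also lies in the corresponding triangle for a nearby value $y'\ne y$. So there are $z,z'$ with the same two moments, $\sigma(z)=y$ and $\sigma(z')=y'$. Hence $\kappa=\infty$.

*Sufficiency.* Rescale so that all slopes have absolute value in $[\lambda,1]$. Given the moments, it is enough to find $\gamma$ such that, for every $z$ with those moments, $e=\sigma(z)-\gamma$ satisfies $|g|\le3\tau/\lambda^2$, where $g=\mathbb Ee$ and $\tau=\operatorname{sd}e$. Note that $\mathbb Ee_-^2\le\tau^2$ if $g\ge0$, and $\mathbb Ee_+^2\le\tau^2$ if $g\le0$.

If $\sigma$ is increasing, take $\gamma=\sigma(\mu)$. Then $z-\mu=ew$ with $1\le w\le1/\lambda$. Since $\mathbb E[e_+w]=\mathbb E[e_-w]$, we get $|g|\le\tau/\lambda$. The decreasing case is symmetric.

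Otherwise we may assume that $\sigma$ decreases to its minimum $\sigma(0)=0$ and then increases. For $\gamma\ge\sigma(\mu)$, let $a\le0\le b$ be the preimages of $\gamma$. The product $(b-\mu)(\mu-a)$ runs continuously from $0$ to $\infty$, so we can choose $\gamma$ to make it equal the variance. Then $\mathbb E[(z-a)(z-b)]=0$.

If $\gamma=0$, then $z=0$ almost surely and there is nothing to prove. If $\gamma>0$, the slope bounds give

$$(z-a)(z-b)=ew\quad\text{with}\quad\gamma\le w\le(2\gamma+e_+)/\lambda^2,$$

and again $\mathbb E[e_+w]=\mathbb E[e_-w]$. For $g\ge0$ this yields $\gamma g\le2\gamma\tau/\lambda^2$. For $g<0$ it yields $\gamma|g|\le(2\gamma\tau+\tau^2)/\lambda^2$, which suffices when $\tau\le\gamma$. When $\tau>\gamma$, the bound $e\ge-\gamma$ gives $|g|\le\gamma<\tau$. ∎

### A.2 Margin Losses

Let $\mathcal Y=\{\pm1\}$, let $\gamma\in[0,1]$ be the probability of predicting $+1$, and let $\ell$ be the probability of a mistake. Take $L(s,y)=\varphi(ys)$ satisfying (A2). Then $V\le0$ if and only if $\varphi$ dominates a scaled hinge loss:

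$$\varphi(s)\ge\tfrac12(1-cs)_+\quad\text{for some }c\in\mathbb R\text{ and all }s.$$

If this holds, then $\check L(\mu,S,1)+\check L(\mu,S,-1)\ge1$ for all moments, and so $V\le0$. If it fails, the convex envelope of $\varphi$ is below $1/2$ at zero, since otherwise a supporting line would supply $c$. Some finitely supported $z$ with mean zero then has $\mathbb E\varphi(z)<1/2$. The variables $z$ and $-z$ share their first two moments, which gives $V>0$.
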